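# Minimax Density and Hazard Rate Estimation up to the End of Follow-up when Survival and Censoring Times Are Both α-mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimax mean integrated squared error for a density and a bounded, $s$-Hölder hazard rate on the whole follow-up interval $[0,\tau]$. The survival times and the censoring times are two independent stationary α-mixing sequences, with regularly decreasing mixing bounds of exponent greater than one. The censoring distribution $G$ is continuous and known. When $1-G(x)$ is at least of order $(\tau-x)^{2s+1}$, we determine the minimax risk up to constants. Dependence in one sequence then costs nothing in rate, but dependence in both can slow every estimator. For $s=2$, uniform censoring and mixing exponents $\beta,\gamma>1$, the rate $n^{-4/5}$ is attainable if and only if $\max(\beta,\gamma)>4$. We also give an integral test for the classical rate (for $s\ge1/2$) and exact rates for polynomial censoring tails and mixing bounds. For $s\geq 1$, we find the corresponding rates when the survival times have bounded pair densities.

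*Key words and phrases.* Right censoring, strong mixing, end of follow-up, density and hazard function, minimax lower bound.

## 1 Introduction

Patients who enter a trial at about the same time may have similar survival times, and also similar lengths of follow-up. Few patients remain under observation near the end of the study, so this is where clustering can do most harm. This paper measures that harm for density and hazard rate estimation, by means of a lower bound for all estimators and a matching estimator.

We first fix the notation. The survival times $T_i$ have distribution function $F$, density $f$ and hazard rate $h=f/\bar F$, where $\bar F=1-F$. The censoring times $C_i$ have distribution function $G$, and $\bar G=1-G$. The data are $X_i=\min(T_i,C_i)$ and $\delta_i=I(T_i\le C_i)$ for $1\le i\le n$. Throughout, $G$ is continuous, $G(0)=0$, and $G$ has a finite right endpoint $\tau$. We choose the unit of time so that $\tau=1$ and put
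$$g(u)=\bar G(1-u),\qquad 0<u\le1 .$$
The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to positive constant factors.

**Definition 1.** For a stationary sequence $Y$, let $\alpha_Y(k)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $m$, $A\in\sigma(Y_i,i\le m)$ and $B\in\sigma(Y_i,i\ge m+k)$. A nonincreasing, nonnegative sequence $a=(a_k)_{k\ge1}$ is a *regular mixing bound* if, for some $A_0\ge1$ and $\eta>1$,
$$a_m\le A_0\,a_k\,(k/m)^{\eta}\qquad\text{for all } m\ge k\ge1 .$$
Its *run length* is $N_a(v)=\min\{k\ge1:a_k<v\}$, for $v>0$.

Examples are $a_k\propto k^{-\beta}$ with $\beta>1$, for which $N_a(v)\asymp v^{-1/\beta}$ on $(0,1]$, geometric bounds, and $a=0$ (independence), for which $N_a=1$.

For uncensored data, summable mixing coefficients do not change the order of the integrated variance of a density estimator. See Viennet (1997) for absolute regularity and Rio (2017, Chapter 1) for α-mixing. For censored α-mixing survival times, Cai (1998) and Liebscher (2002) obtain convergence rates for kernel estimators. Liang, Mammitzsch and Steinebach (2005) reach the independent-data $L_2$ rate with wavelets. Cai (2001) studies the Kaplan–Meier estimator when both sequences are mixing. For independent data, Breuil and Kaakaï (2025) treat hazard estimation with gamma and related kernels, and Ouimet (2026) studies the minimaxity of the gamma kernel density estimator.

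The earlier work closest to our endpoint problem concerns regression with independent observations and a design density that vanishes at a point. Gaïffas (2005) finds the pointwise rates, and Antoniadis, Pensky and Sapatinas (2014) study the $L_2$ rates. When both sequences are i.i.d., our results are a survival analogue of theirs. What is new here is the interaction of the two mixing rates, for which we know of no earlier lower bound.

Our starting point is Bouezmarni and Rombouts (2006). For gamma kernel estimators they state a mean integrated squared error of order $n^{-4/5}$ on $[0,\tau]$. They assume mixing coefficients $O(k^{-\beta})$ with $\beta>3$ and i.i.d. censoring, and their variance constant contains a weighted integral of $1/\bar G$. They also remark that the censoring times may be taken α-mixing. We determine how far that rate extends when any estimator is allowed.

- With i.i.d. censoring, every $\beta>1$ will do, and the exact condition on $G$ is $\int\bar G^{-4/5}<\infty$.
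- With both sequences mixing at exponent $\beta$, finiteness of $\int1/\bar G$ guarantees the rate if and only if $\beta\ge4$.

Section 2 defines the estimator. Section 3 states the upper and lower bounds. Section 4 works out the twice differentiable case, and Section 5 concludes. All proofs are in the appendix.

## 2 A stopped local polynomial estimator

Fix $s>0$ and $M>0$, and put $r=\lceil s\rceil-1$ and $\rho=2s/(2s+1)$. Let $\Sigma(s,M)$ be the set of $r$ times differentiable functions $h:[0,1]\to[0,M]$ with $|h^{(r)}(x)-h^{(r)}(y)|\le M|x-y|^{s-r}$. Let $a$ and $c$ be regular mixing bounds for the survival and censoring times. The key quantity is the nonincreasing function
$$Q(u)=\frac{\min\{N_a(u),\,N_c(g(u))\}}{g(u)}\ \ge 1. \tag{1}$$

It has a simple interpretation. Survival times within $u$ of the endpoint can come in runs of length $N_a(u)$, and a whole run may be worth a single observation. Censoring times that reach this region can come in runs of length $N_c(g(u))$. A death is observed there only where two runs overlap, and an overlap is about as long as the shorter run. So $n/Q(u)$ plays the role of a local sample size.

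Put
$$u_j=2^{-j},\qquad g_j=g(u_j),\qquad Q_j=Q(u_j),\qquad b_j=(Q_j/n)^{1/(2s+1)},$$
and cut $[0,1)$ into the zones $Z_j=[1-2u_j,1-u_j)$, $j\ge1$. Let $J$ be the largest $j$ with $b_j\le u_j$. We take $n$ large enough that $J\ge1$, and set $m_j=\lfloor u_j/b_j\rfloor$ for $1\le j\le J$. Define the weighted risk set and counting measure by
$$y_n(t)=\frac{1}{n\bar G(t)}\sum_{i=1}^n I(X_i>t),\qquad \int\varphi\,d\mu_n=\frac1n\sum_{i=1}^n\frac{\delta_i\varphi(X_i)}{\bar G(X_i)} .$$

Let $V_{j,m}$ be the space of functions that are polynomials of degree at most $r$ on each of $m$ equal bins of $Z_j$. Let $\hat h_{j,m}$ minimize
$$\int_{Z_j}\varphi^2y_n\,dt-2\int_{Z_j}\varphi\,d\mu_n,\qquad\varphi\in V_{j,m}. \tag{2}$$
This is a weighted form of the least squares contrast for intensities; see Reynaud-Bouret (2006).

Clustered censoring can empty the risk set early, so we stop at a random zone. Put
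$$\Omega_j=\{e^{-M}/4\le y_n(t)\le4\ \text{ for all } 0\le t<1-u_j\},$$
and let $\hat J$ be the largest $j\in\{0,\dots,J\}$ for which $\Omega_j$ occurs. The estimator $\hat h$ equals $\hat h_{j,m_j}$ on $Z_j$ for $j\le\hat J$. On $[1-u_{\hat J},1]$ it equals the extrapolated polynomial $\hat h_{\hat J,1}$, or zero if $\hat J=0$. Finally we truncate $\hat h$ to $[0,M]$ and put $\hat f(x)=\hat h(x)\exp(-\int_0^x\hat h)$.

## 3 Convergence properties

The quantities $s,M,G,a,c$ are fixed. Constants may depend on them, but not on $n$ or on the model.

**Condition 1.**

(C1) The sequence $\{T_i\}$ is stationary with $\alpha_T(k)\le a_k$. On $[0,1]$, $\bar F(x)=\exp(-\int_0^xh)$ with $h\in\Sigma(s,M)$.

(C2) The sequence $\{C_i\}$ is stationary with marginal $G$ and $\alpha_C(k)\le c_k$. It is independent of the sequence $\{T_i\}$.

Let $L$ stand for either $f$ or $h$, and $\hat L$ for the corresponding estimator of Section 2. The minimax risk is
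$$R_n=\inf_{\tilde L}\ \sup\ E\int_0^1(\tilde L-L)^2,$$
where the supremum is over all models satisfying Condition 1. Define
$$I_n=\int_0^1\min\Big\{u^{2s},\Big(\frac{Q(u)}n\Big)^{\rho}\Big\}du .$$
Two further quantities describe the possible emptying of the risk set:
$$u_n^*=\sup\{u\le 1:ng(u)\le N_c(g(u))\},\qquad I_n^*=\int_0^1u^{2s}\min\Big\{1,\frac{N_c(g(u))}{ng(u)}\Big\}du .$$

**Theorem 1.** (minimax mean integrated squared error)

*Under Condition 1, for all large $n$,*
$$I_n+(u_n^*)^{2s+1}\ \lesssim\ R_n\ \le\ \sup E\int_0^1(\hat L-L)^2\ \lesssim\ I_n+I_n^* . \tag{3}$$
*If $u^{2s+1}N_c(g(u))$ is bounded, then $R_n\asymp I_n$. This is the case for every $G$ when $c=0$, and for every $c$ when $g(u)\gtrsim u^{2s+1}$.*

If either sequence is i.i.d., then $Q=1/g$, and $I_n$ is the same as for fully independent data. The survival times that we construct for the lower bound have no ties. The bound remains valid if all the $C_i$ are observed and their joint law is known.

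The next result says when the classical rate $n^{-\rho}$ survives.

**Proposition 1.** (integral test)

*Let $s\ge1/2$. Under Condition 1, $R_n\asymp n^{-\rho}$ if $\int_0^1Q^\rho<\infty$, and $n^\rho R_n\to\infty$ otherwise.*

By the *polynomial case* we mean that $g(u)\asymp u^\kappa$, $a_k\propto k^{-\beta}$ and $c_k\propto k^{-\gamma}$, with $\kappa>0$ and $\beta,\gamma\in(1,\infty]$. An infinite exponent stands for an i.i.d. sequence. For $D>0$ put
$$r_n(D)=\begin{cases}n^{-\rho}&\text{if }\rho D<1,\\ n^{-\rho}\log n&\text{if }\rho D=1,\\ n^{-(2s+1)/(2s+1+D)}&\text{if }\rho D>1.\end{cases}$$

**Proposition 2.** (exact rates in the polynomial case)

*Let $D=\kappa+\min(1/\beta,\kappa/\gamma)$. Under Condition 1, in the polynomial case,*
$$R_n\asymp r_n(D)+n^{-(2s+1)/(\kappa+\kappa/\gamma)} . \tag{4}$$
*If $\rho D>1$, then for every sequence of estimators $\tilde L_n$ there is one model satisfying Condition 1, not depending on $n$, for which*
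$$\limsup_{n\to\infty}\ r_n(D)^{-1}E\int_0^1(\tilde L_n-L)^2>0 .$$

Like the assumptions of Bouezmarni and Rombouts (2006), Condition 1 places no restriction on joint densities. Such restrictions are common elsewhere; see Bosq (1998). We therefore also consider:

(C3) For every $k\ge1$, the pair $(T_1,T_{1+k})$ has a density on $[0,1]^2$ bounded by $K$, where $K\ge(M^2+8M)e^M$ is fixed.

**Theorem 2.** (bounded pair densities)

*Let $s\ge1$ and $\mu=\min(2/\beta,\kappa/\gamma)$. In the polynomial case, the minimax risk under (C1)–(C3) is of exact order*
$$r_n(\kappa)+n^{-(2s+1)/(2s+\kappa+\mu)}+n^{-(2s+1)/(\kappa+\kappa/\gamma)} . \tag{5}$$

When $\mu\le1$, the middle term is bounded by the first. So under (C3) the interaction disappears for $\beta\ge2$, but it can persist when $\beta<2$ and $\kappa>\gamma$.

## 4 The twice differentiable case

Take $s=2$ and uniform censoring, as in simulation model A of Bouezmarni and Rombouts (2006). Here $\int1/\bar G$ diverges. With $\nu=\max(\beta,\gamma)$, Proposition 2 gives
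$$R_n\asymp\begin{cases}n^{-4/5}&\text{if }\nu>4,\\ n^{-4/5}\log n&\text{if }\nu=4,\\ n^{-5\nu/(6\nu+1)}&\text{if }1<\nu<4.\end{cases}$$
The exponent 4 is also critical among censoring distributions for which the integral converges.

**Proposition 3.** (the critical mixing exponent)

*Let $a_k=c_k\propto k^{-\beta}$ with $\beta>1$.*

*(i) If $\beta\ge4$ and $s=2$, then $R_n\asymp n^{-4/5}$ for every $G$ with $\int_0^11/\bar G<\infty$.*

*(ii) If $\beta<4$, there is a $G$ with $\int_0^11/\bar G<\infty$ and the following property. For every sequence of estimators there is a fixed model with these mixing bounds and a twice continuously differentiable hazard rate such that*
$$\limsup_{n\to\infty}n^{4/5}E\int_0^1(\tilde L_n-L)^2=\infty .$$

Thus for $3<\beta<4$ the rate $n^{-4/5}$ does not carry over from i.i.d. to mixing censoring without a further assumption, whichever estimator is used. Table 1 lists some exponents computed from (4) and (5).

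**Table 1:** Exponent $\theta$ in the minimax rate $n^{-\theta}$, for $s=2$.

| $\kappa$ | Mixing exponent | One sequence i.i.d. | Both mixing | Both mixing, with (C3) |
|---|---|---|---|---|
| 1 | 5 | 4/5 | 4/5 | 4/5 |
| 49/50 | 7/2 | 4/5 | 250/313 | 4/5 |
| 1 | 3 | 4/5 | 15/19 | 4/5 |
| 1 | 2 | 4/5 | 10/13 | 4/5 |
| 2 | 4/3 | 5/7 | 20/31 | 2/3 |

## 5 Conclusion

Near the end of follow-up, dependence in the survival times and dependence in the censoring times interact through the shorter of their two run lengths. We have obtained the resulting minimax rates for polynomial tails and mixing bounds, and for all regular mixing bounds when the tail is no thinner than $u^{2s+1}$. In other cases the two sides of (3) need not agree. The estimator uses $G$, $s$, $M$ and the mixing bounds. Adaptation and sharp constants are left open.

## Appendix

Write $\|\cdot\|_B$ for the norm of $L_2(B)$, and set $a_0=c_0=1$. For a regular mixing bound,
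$$\sum_{k\ge0}\min(a_k,v)\lesssim vN_a(v),\qquad N_a(v/2)\lesssim N_a(v),\qquad N_a(v)\lesssim v^{-1/\eta}\ \ (v\le1). \tag{6}$$
The first two follow from $a_k< A_0v(N/k)^\eta$ for $k\ge N=N_a(v)$. The third follows from $a_k\le A_0a_1k^{-\eta}$. We fix $\lambda\in(1/\eta,1)$, where $\eta$ is the exponent belonging to $a$.

On $[u_{j+1},u_j]$ the function $(Q/n)^\rho$ lies between $b_j^{2s}$ and $b_{j+1}^{2s}$. Also, $b_j\le u_j$ exactly when $j\le J$. Hence
$$I_n\asymp\sum_{j=1}^{J+1}u_j\min(u_j,b_j)^{2s}\asymp\sum_{j=1}^Ju_jb_j^{2s}+u_J^{2s+1},\qquad I_n\gtrsim n^{-\rho}. \tag{7}$$

It suffices to treat $L=h$ in all proofs. For the upper bounds, note that $|\hat f-f|\le|\hat h-h|+M\int_0^1|\hat h-h|$. For the lower bounds, any estimator $\tilde f$ yields $\tilde h(x)=\tilde f(x)/\max\{e^{-M},1-\int_0^x\tilde f\}$, and
$$|\tilde h-h|\le e^M|\tilde f-f|+Me^{2M}\int_0^1|\tilde f-f| .$$

We use the standard inequality $|\mathrm{Cov}(Y,Y')|\le4\alpha\|Y\|_\infty\|Y'\|_\infty$, where $\alpha$ is the mixing coefficient between $\sigma(Y)$ and $\sigma(Y')$ (Bosq, 1998, Corollary 1.1). The first lemma localizes the random sign argument of Rio (2017, Chapter 1).

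**Lemma 1.** *Let $B$ range over the bins, of length $d$, of $Z_j$. Let $\xi_B$ and $\xi'_B$ vanish outside $B$ and be bounded in absolute value by $w$ and $w'$. Then for $k\ge0$,*
$$\Big|\sum_B\mathrm{Cov}\big(\xi_B(T_i),\xi_B'(T_{i+k})\big)\Big|\lesssim ww'\min(a_k,u_j).$$
*Under (C3) and for $k\ge1$, $u_j$ may be replaced by $u_jd$.*

**Proof.** Take independent random signs $\epsilon_B$. The sum is the average over the signs of
$$\mathrm{Cov}\Big(\sum_B\epsilon_B\xi_B(T_i),\ \sum_B\epsilon_B\xi_B'(T_{i+k})\Big).$$
The two functions are bounded by $w$ and $w'$ and vanish outside $Z_j$. So this covariance is at most $4ww'a_k$ in absolute value. By Cauchy–Schwarz it is also at most $ww'Mu_j$. Under (C3), each of the $u_j/d$ original terms is at most $(K+M^2)ww'd^2$. ∎

**Lemma 2.** *Assume Condition 1 and let $j,m\ge1$.*

*(i) $P(\Omega_j^c)\lesssim N_c(g_j)/(ng_j)$.*

*(ii) There is a random variable $\Delta_{j,m}\geq 0$ with $E\Delta_{j,m}\lesssim m(Q_j+u_j^{-\lambda})/n$ such that, on $\Omega_j$,*
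$$\|\hat h_{j,m}-h\|_{Z_j}^2\lesssim u_j(u_j/m)^{2s}+\Delta_{j,m}.$$
*For $m=1$ the same bound holds for the norm on $[1-2u_j,1]$.*

**Proof.** The variables $U_i=\bar G(C_i)$ are uniform. Almost surely, for all $t$, $C_i>t$ is equivalent to $U_i<\bar G(t)$.

(i) Put $S^-(v)=\sum_iI(U_i<v,T_i>1)$ and $S^+(v)=\sum_iI(U_i<v)$. Then
$$S^-(\bar G(t))\le n\bar G(t)y_n(t)\le S^+(\bar G(t)),\qquad ES^-(v)\ge nve^{-M},\qquad ES^+(v)=nv .$$
Since the two sequences are independent, the lag $k$ covariances of the summands are bounded by $va_k+\min(c_k,v)$. By (6), both variances are $\lesssim nvN_c(v)$. Chebyshev's inequality gives
$$P\big(S^-(v)<nve^{-M}/2\ \text{ or }\ S^+(v)>2nv\big)\lesssim N_c(v)/(nv).$$
The sum of these bounds over dyadic $v\in[g_j/2,1]$ is $\lesssim N_c(g_j)/(ng_j)$. For $t<1-u_j$ we have $v/2<\bar G(t)\le v$ for two such dyadic numbers $v/2$ and $v$. Hence $\Omega_j$ occurs outside the exceptional events.

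(ii) Let $d=u_j/m$, and let $\varphi_0\in V_{j,m}$ be the piecewise Taylor approximation of $h$, so that $|h-\varphi_0|\lesssim d^s$. Let $\phi$ range over the orthonormal Legendre basis of $V_{j,m}$. Each $\phi$ is supported by one bin, and $|\phi|\lesssim d^{-1/2}$. Put
$$\nu_n(\varphi)=\int_{Z_j}\varphi\,d\mu_n-\int_{Z_j}\varphi hy_n,\qquad\Delta_{j,m}=\sum_\phi\nu_n(\phi)^2 .$$
For $\varphi=\hat h_{j,m}-\varphi_0$, the normal equations of (2) give
$$\int_{Z_j}\varphi^2y_n=\nu_n(\varphi)+\int_{Z_j}(h-\varphi_0)\varphi y_n .$$
On $\Omega_j$, Cauchy–Schwarz then yields $\|\varphi\|_{Z_j}^2\lesssim\Delta_{j,m}+u_jd^{2s}$, which proves the error bound. For $m=1$, the Taylor bound holds on $[1-2u_j,1]$. The norm of a polynomial of degree at most $r$ on this interval is $\lesssim$ its norm on $Z_j$, so the error bound extends.

It remains to bound $E\Delta_{j,m}$. Let $\mathcal C=\sigma(C_1,\dots,C_n)$. Since $f=h\bar F$, the two terms of $\nu_n(\phi)$ have the same conditional mean given $\mathcal C$. Therefore
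$$E\Delta_{j,m}\le2\sum_\phi E\,\mathrm{Var}\Big(\int\phi\,d\mu_n\Big|\mathcal C\Big)+2\sum_\phi E\,\mathrm{Var}\Big(\int\phi hy_n\Big|\mathcal C\Big). \tag{8}$$
By Bessel's inequality, the second sum is at most
$$M^2\int_{Z_j}E\,\mathrm{Var}(y_n(t)|\mathcal C)\,dt\le M^2\int_{Z_j}\frac{\sum_{i,i'}P(C_i>t)\,a_{|i-i'|}}{n^2\bar G(t)^2}\,dt\lesssim\frac{u_j}{ng_j}.$$

For the first sum, put $W_i=1/\max(U_i,g_j)$. Given $\mathcal C$, the function $t\mapsto\phi(t)I(t\le C_i)/\bar G(t)$ is supported by one bin and is $\lesssim d^{-1/2}W_i$ in absolute value. Apply Lemma 1 conditionally on $\mathcal C$, once for each degree. This bounds the first sum by a constant times $\Gamma(u_j)/(nd)$, where
$$\Gamma(v)=\sum_{k\ge0}\min(a_k,v)\,E(W_1W_{1+k}).$$
We claim that, for $0<v\le1$,
$$\Gamma(v)\lesssim v\Big[\frac{\min\{N_a(v),N_c(g_j)\}}{g_j}+v^{-\lambda}\Big]. \tag{9}$$
Taking $v=u_j$ in (9) completes the proof.

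First, $EW_1^2\le2/g_j$, so (6) gives $\Gamma(v)\lesssim vN_a(v)/g_j$. Second, $W_i=1+\int_{g_j}^1I(U_i<x)x^{-2}dx$. Hence $EW_1=\log(e/g_j)$ and
$$\sum_{k\ge0}|\mathrm{Cov}(W_1,W_{1+k})|\le\int_{g_j}^1\!\int_{g_j}^1\frac{\sum_k\min(c_k,x,y)}{x^2y^2}\,dx\,dy\lesssim\int_{g_j}^1\frac{N_c(x)}{x^2}dx\le\frac{N_c(g_j)}{g_j}.$$
It follows that
$$\Gamma(v)\lesssim vN_c(g_j)/g_j+v^{1-1/\eta}\log^2(e/g_j).$$
Young's inequality with exponent $\lambda\eta>1$ gives $v^{-1/\eta}\log^2(e/g_j)\lesssim v^{-\lambda}+1/g_j$. The two bounds on $\Gamma$ prove (9). ∎

**Proof of Theorem 1: upper bound.** Truncation to $[0,M]$ does not increase the error. For $1\le j\le J$ we have $m_j\asymp u_j/b_j$, $Q_j/n=b_j^{2s+1}$ and $b_j\ge n^{-1/(2s+1)}$. Hence
$$u_j(u_j/m_j)^{2s}+E\Delta_{j,m_j}+E\Delta_{j,1}\lesssim u_jb_j^{2s}+u_j^{1-\lambda}n^{-\rho}.$$
By Lemma 2(ii) and (7),
$$E\|\hat h-h\|^2_{[0,1]}\lesssim I_n+\sum_{j=0}^Ju_j^{2s+1}P(\hat J=j).$$
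For $j<J$, the event $\hat J=j$ is contained in $\Omega_{j+1}^c$. Since $N_c(g(u))/g(u)$ is nonincreasing, Lemma 2(i) gives
$$\sum_{j=0}^Ju_j^{2s+1}P(\hat J=j)\lesssim u_J^{2s+1}+\sum_{j=1}^Ju_j^{2s+1}\min\Big\{1,\frac{N_c(g_j)}{ng_j}\Big\}\lesssim u_J^{2s+1}+I_n^*. \tag{10}$$
This proves the upper bound in (3).

Since $\min(1,y)\le\min(1,y^\rho)$, the integrand of $I_n^*$ is at most
$$\min\Big\{u^{2s},\Big(\frac{u^{2s+1}N_c(g(u))}{ng(u)}\Big)^\rho\Big\}.$$
So $I_n^*\lesssim I_n$ when $u^{2s+1}N_c(g(u))$ is bounded. The two sufficient conditions in the theorem follow from $N_0=1$ and $N_c(v)\lesssim1/v$. ∎

For the lower bounds we let rare states persist as long as the mixing bound allows. This idea goes back at least to Doukhan, Massart and Rio (1994), who use Markov chains. Overlapping clusters are more convenient here.

Let $(\pi_j)_{j\ge0}$ be a probability vector with $\pi_0>0$ and partial sums $\Pi_j$. Let $\Lambda_j\ge1$ be integers, with $\Lambda_0=1$. Put $q_0=1$, and define $q_j$ for $j\ge1$ by $(1-q_j)^{\Lambda_j}=\Pi_{j-1}/\Pi_j$. Then
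$$q_j\Lambda_j\le-\Lambda_j\log(1-q_j)\le\pi_j/\pi_0,\qquad j\ge1. \tag{11}$$
Independently for each $j\ge0$ and $t\in\mathbb Z$, with probability $q_j$, a *cluster of level $j$* starts at $t$ and covers the indices $t,\dots,t+\Lambda_j-1$. Each cluster carries an independent mark, whose law depends only on its level. Index $i$ is *assigned* to the covering cluster of highest level, and among these to the most recent one. Given the clusters and marks, draw the $Y_i$ independently, each from a law determined by the level and mark of its assigned cluster.

**Lemma 3.** *The sequence $Y$ is stationary, each index is assigned to level $j$ with probability $\pi_j$, and*
$$\alpha_Y(k)\le\pi_0^{-1}\sum_{j:\Lambda_j>k}\pi_j,\qquad k\ge1 .$$

**Proof.** Stationarity is clear. The probability that no cluster of level above $j$ covers $i$ is $\prod_{l>j}\Pi_{l-1}/\Pi_l=\Pi_j$. So the assignment is well defined and has the stated law.

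Construct $(Y_i')_{i\ge k}$ with the same randomization, after deleting all clusters that start at $t\le0$. This sequence is independent of $(Y_i)_{i\le0}$. It equals $(Y_i)_{i\ge k}$ unless a deleted cluster covers $k$. Hence $\alpha_Y(k)$ is at most the probability of that event, which is at most $\sum_jq_j(\Lambda_j-k)_+$. Now use (11). ∎

**Proof of Theorem 1: lower bound.**

*Step 1: the censoring times.* Apply Lemma 3 with $\pi_l=2^{-l-1}$ and $\Lambda_l=N_c(2^{1-l})$ for $l\ge1$. At level $l$, draw $U_i$ uniformly from $(2^{-l-1},2^{-l})$. Then $U_i$ is uniform on $(0,1)$, and $C_i=\inf\{t:\bar G(t)\le U_i\}$ has law $G$. Since $\Lambda_l>k$ means $2^{-l}\le c_k/2$, we get $\alpha_C(k)\le c_k$.

Let $2^{-l-1}<v\le2^{-l}$ with $l\ge1$, and consider $m$ consecutive indices. All the corresponding $U_i$ are at least $v$ if no cluster of level $l$ or higher meets these indices. That event has probability $\prod_{l'\ge l}(1-q_{l'})^{m+\Lambda_{l'}-1}$. By (11) and (6), for a constant $A_1\ge2$,
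$$P\Big(\min_{i\le m}U_i\ge v\Big)\ge\exp\Big\{-A_1v\Big(1+\frac m{N_c(v)}\Big)\Big\},\qquad P\Big(\min_{i\le m}U_i<v\Big)\le A_1v\Big(1+\frac m{N_c(v)}\Big). \tag{12}$$
The second inequality follows from the first, and it is trivial for $v>1/2$.

*Step 2: the hazard rates.* For $1\le j\le J+1$, cut $Z_{j+1}$ into $\lceil u_{j+1}/b_j\rceil$ equal bins, called the bins of level $j$. Such a bin $B=[x_B,x_B+d_B)$ satisfies
$$\min(u_j,b_j)/4\le d_B\le b_j .$$
Fix a nonzero smooth function $\psi$ supported in $(0,1)$ with $\int\psi=0$. For signs $\theta_B=\pm1$, put
$$h_\theta(x)=\frac M2+\varepsilon\sum_B\theta_Bd_B^s\,\psi\Big(\frac{x-x_B}{d_B}\Big),\qquad x\ge0 .$$
The bumps have disjoint supports, so $h_\theta\in\Sigma(s,M)$ for a sufficiently small constant $\varepsilon$.

Let $f_0$ be the exponential density with rate $M/2$. Because $\int\psi=0$, the density $f_\theta$ equals $f_0$ outside the bins. On $B$ it depends only on $\theta_B$, has mass $\pi_B=\int_Bf_0$, and equals $f_0(1+O(\varepsilon d_B^s))$. So on $B$ we can write
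$$f_\theta=f_B^++\theta_Bf_B^-,\qquad\int_Bf_B^-=0,\qquad|f_B^-|\le\sigma_Bf_B^+,\qquad\sigma_B=A_2\varepsilon d_B^s .$$
Here $A_2$ does not depend on $\varepsilon$, and we require $A_2\varepsilon\le1/2$. The functions $p_{B,z}=(f_B^++zf_B^-/\sigma_B)/\pi_B$, $z=\pm1$, are probability densities on $B$ that do not depend on $\theta$. Moreover,
$$f_\theta=\pi_B\sum_{z=\pm1}\frac{1+z\theta_B\sigma_B}{2}\,p_{B,z}\quad\text{on }B. \tag{13}$$

*Step 3: the survival times.* Apply Lemma 3 again, independently of Step 1. For $1\le j\le J+1$ take
$$\pi_j=\int_{Z_{j+1}}f_0\le Mu_j,\qquad\Lambda_j=N_a(2Me^Mu_j)\asymp N_a(u_j).$$
Higher levels have probability zero, and $\pi_0\ge e^{-M}$ is the remaining mass.

The mark of a level $j$ cluster is a pair $(B,z)$, with $B$ a bin of level $j$. It has probability $(\pi_B/\pi_j)(1+z\theta_B\sigma_B)/2$. Survival times assigned to this cluster are drawn from $p_{B,z}$. At level 0 they are drawn from $f_0$ conditioned to lie outside the bins.

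By (13), the marginal density is $f_\theta$. Since $\Lambda_j>k$ means $2Me^Mu_j\le a_k$, Lemma 3 gives $\alpha_T(k)\le a_k$. Thus Condition 1 holds.

*Step 4: the information in the sample.* Call a survival cluster of level $j\ge1$ *exposed* if it covers some $i\in\{1,\dots,n\}$ with $C_i>1-u_j$. Since $1-u_j$ is the left endpoint of $Z_{j+1}$, an index assigned to an unexposed cluster of level $j$ almost surely yields the observation $(C_i,0)$.

The joint law of the censoring times and the cluster positions does not depend on $\theta$. Given these and the marks of the exposed clusters, neither does the law of the sample.

Let $H_j$ be the number of exposed clusters of level $j$. We have $\Lambda_j\lesssim1/u_j\le2/b_J\lesssim n$. So (11) and (12) give
$$EH_j\lesssim(n+\Lambda_j)\,q_j\,g_j\Big(1+\frac{\Lambda_j}{N_c(g_j)}\Big)\lesssim n\pi_jg_j\Big(\frac1{\Lambda_j}+\frac1{N_c(g_j)}\Big)\lesssim\frac{n\pi_j}{Q_j}. \tag{14}$$

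Let $\theta$ and $\theta'$ differ only at one bin $B$, of level $j$. The Kullback–Leibler divergence between the two laws of a level $j$ mark is
$$\frac{\pi_B}{\pi_j}\,\sigma_B\log\frac{1+\sigma_B}{1-\sigma_B}\le\frac{4\pi_B\sigma_B^2}{\pi_j}.$$
Marks are independent of exposure. By the chain rule and data processing, the laws of the sample satisfy
$$\mathrm{KL}(P_\theta,P_{\theta'})\le\frac{4\pi_B\sigma_B^2}{\pi_j}EH_j\lesssim\frac{\varepsilon^2nd_B^{2s+1}}{Q_j}\le\varepsilon^2 . \tag{15}$$

*Step 5: Assouad's argument* (Tsybakov, 2009, Chapter 2). Fix $\varepsilon$ so that the divergence in (15) is at most $1/2$. Given an estimator $\tilde h$, let $\hat\theta_B$ be the sign whose hazard rate is closer to $\tilde h$ in $L_2(B)$. By Pinsker's inequality, the average over $\theta$ of $P_\theta(\hat\theta_B\ne\theta_B)$ is at least $1/4$. An error forces
$$\|\tilde h-h_\theta\|_B^2\ge\varepsilon^2d_B^{2s+1}\int\psi^2 .$$
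Summing over the bins and using (7),
$$R_n\gtrsim\sum_Bd_B^{2s+1}\gtrsim\sum_{j=1}^{J+1}u_j\min(u_j,b_j)^{2s}\gtrsim I_n .$$

*Step 6: the empty risk set.* Put $u=u_n^*/2$. By monotonicity $ng(u)\le N_c(g(u))$, which forces $g(u)\le1/2$ for large $n$. By (12), with probability bounded away from zero, none of $C_1,\dots,C_n$ exceeds $1-u$.

Take i.i.d. survival times with one of the two hazard rates $M/2\pm\varepsilon u^s\psi((x-1+u)/u)$. On the above event, the sample has the same law under both. The squared distance between the two hazard rates is of order $u^{2s+1}$. Hence $R_n\gtrsim(u_n^*)^{2s+1}$. ∎

**Proof of Proposition 1.** By monotone convergence, $n^\rho I_n\uparrow\int_0^1Q^\rho$. With (3), this settles the divergent case. If the integral is finite, then $ug(u)^{-\rho}\le\int_0^uQ^\rho\lesssim1$. So $g(u)\gtrsim u^{1/\rho}\ge u^{2s+1}$, because $s\ge1/2$. Theorem 1 gives $R_n\asymp I_n\asymp n^{-\rho}$. ∎

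**Proof of Proposition 2.** Here $Q(u)\asymp u^{-D}$. Splitting the integral at $u=n^{-1/(2s+1+D)}$ gives $I_n\asymp r_n(D)$. With $\omega=\kappa+\kappa/\gamma$, we have $u_n^*\asymp n^{-1/\omega}$ and
$$I_n^*\lesssim n^{-(2s+1)/\omega}+\frac1n\int_{n^{-1/\omega}}^1u^{2s-\omega}du\lesssim n^{-(2s+1)/\omega}+\frac{\log n}{n}. \tag{16}$$
So (4) follows from (3).

For the fixed model we use the method of individual lower bounds; see Antos, Györfi and Kohler (2000). Repeat Steps 1–4 with all levels $j\ge1$, where level $j$ has the single bin $Z_{j+1}$ and the sign $\theta_j$. The series defining $h_\theta$ converges in $C^r$. The resulting models satisfy Condition 1 and do not depend on $n$.

Let $n_j=\lfloor Q_ju_j^{-(2s+1)}\rfloor$. At this sample size $\Lambda_j\lesssim n_j$, and (15) holds for the bin of level $j$. Let $e_j(\theta)=P_\theta(\hat\theta_j\ne\theta_j)$ at sample size $n_j$. Under independent uniform signs, $e_j$ has mean at least $1/4$. Since $e_j\le1$, the reverse Fatou lemma gives a $\theta$ with $\limsup_je_j(\theta)\ge1/4$. The risk of this model at sample size $n_j$ is $\gtrsim u_j^{2s+1}e_j(\theta)$. Finally, $u_j^{2s+1}\asymp r_{n_j}(D)$ when $\rho D>1$. ∎

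**Proof of Theorem 2.** Put $u=n^{-1/(2s+\kappa+\mu)}$, so that the middle term of (5) is $u^{2s+1}$.

*Upper bound.* By the last statement of Lemma 1, the first sum in (8) is now $\lesssim\{u_j/g_j+\Gamma(u_jd)\}/(nd)$. Since $u_jd=u_j^2/m$, we have
$$\min\{N_a(u_jd),N_c(g_j)\}\lesssim m^{1/\beta}u_j^{-\mu},\qquad d(u_jd)^{-\lambda}\le u_j^{-\lambda}.$$
So (9) gives
$$E\Delta_{j,m}\lesssim\frac{m(u_j^{-\kappa}+u_j^{-\lambda})}n+\frac{m^{1/\beta}u_j^{1-\kappa-\mu}}n .$$
Use the estimator of Section 2 with $m_j=\lfloor\min(m_j',m_j'')\rfloor$, where
$$m_j'=(nu_j^{2s+1+\kappa})^{1/(2s+1)},\qquad m_j''=(nu_j^{2s+\kappa+\mu})^{1/(2s+1/\beta)},$$
and let $J$ be the last $j$ with $m_j\ge1$. As before, using (10), the risk is bounded by a constant times
$$\sum_{j=1}^Ju_j^{2s+1}(m_j')^{-2s}+\sum_{j=1}^Ju_j^{2s+1}(m_j'')^{-2s}+n^{-\rho}+u_J^{2s+1}+I_n^* .$$

The first sum is $\lesssim r_n(\kappa)$. The second is a geometric progression over indices with $u_j\ge u$. If its terms increase, it is $\lesssim u^{2s+1}$. Otherwise it is $\lesssim n^{-2s/(2s+1/\beta)}\log n\lesssim n^{-\rho}$. Also $u_J^{2s+1}\lesssim r_n(\kappa)+u^{2s+1}$, and (16) bounds $I_n^*$.

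*Lower bound.* Independent survival times satisfy (C3). So Proposition 2 with $\beta=\infty$ gives the first and third terms of (5).

For the middle term, use the censoring times of Step 1 and the two hazard rates of Step 2 with the single bin $B=[1-u,1)$. Only a fraction $u$ of the mass of $B$ will be clustered. Put $\sigma'=\sigma_B/u=A_2\varepsilon u^{s-1}$, which is at most $1/2$ because $s\geq 1$. On $B$,
$$f_\theta=(1-u)f_B^++u\pi_B\sum_{z=\pm1}\frac{1+z\theta\sigma'}2\,p_{B,z}.$$

Apply Lemma 3 with two levels. Level 1 has $\pi_1=u\pi_B\le Mu^2$ and $\Lambda_1=N_a(Me^Mu^2)$. Its mark is $z$, with probability $(1+z\theta\sigma')/2$, and its survival times are drawn from $p_{B,z}$. Level 0 draws from $\{f_0I_{B^c}+(1-u)f_B^+I_B\}/\pi_0$. The marginal density is $f_\theta$, and $\alpha_T(k)\le a_k$.

Given the clusters and marks, the $T_i$ are independent. Their densities are bounded by $M/\pi_0$ at level 0 and by $2M/\pi_B$ at level 1. We have $\pi_0\ge e^{-M}$ and $\pi_B\ge Me^{-M}u/2$. By Cauchy–Schwarz, every pair density is therefore at most
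$$\pi_0(M/\pi_0)^2+\pi_1(2M/\pi_B)^2\le(M^2+8M)e^M .$$
So (C3) holds.

Finally, $\Lambda_1\asymp u^{-2/\beta}\le n$. As in (14), the expected number of level 1 clusters that cover some $i\in\{1,\dots,n\}$ with $C_i>1-u$ is
$$\lesssim n\pi_1g(u)\Big(\frac1{\Lambda_1}+\frac1{N_c(g(u))}\Big)\lesssim nu^{2+\kappa+\mu}.$$
Each contributes at most $4\sigma'^2$ to the divergence, which is therefore $\lesssim\varepsilon^2nu^{2s+\kappa+\mu}=\varepsilon^2$. Step 5 with one bin gives the lower bound $u^{2s+1}$. ∎

**Proof of Proposition 3.** (i) Here $Q\lesssim g^{-5/4}$, so $\int Q^{4/5}\lesssim\int1/g<\infty$. Proposition 1 applies.

(ii) Take $g(u)=u^\kappa$ with $5\beta/(4\beta+4)<\kappa<1$. Then $\int1/\bar G<\infty$ and $D=\kappa(1+1/\beta)>5/4$. Choose $s>2$ with $2s+1<4D$. Then $\rho D>1$ and $n^{4/5}r_n(D)\to\infty$. Every member of $\Sigma(s,M)$ is twice continuously differentiable, so the second part of Proposition 2 gives the claim. ∎
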